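# Dynamic k-clustering: as hard to approximate as Minimum Union, up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic $k$-clustering problem of Fernandes, Oshiro and Schabanel, $n$ points move in a metric space during $T$ steps. They must be split at each step into at most $k$ clusters, so as to minimize the sum of the diameters plus a cost for each change of cluster. The approximability of this problem was left open. We show that, up to factors polylogarithmic in the input size, it is that of Minimum Union (choose $p$ out of $m$ sets with the smallest union) with $m=O(k)$. This yields, for every fixed $\varepsilon>0$, a polynomial-time $O(k^{1/4+\varepsilon}\log^2(nT)+\log^5(nT))$-approximation in every metric, with no extra cluster. Under the hypergraph Dense versus Random conjecture, the exponent $1/4$ cannot be lowered, even for points moving between two positions on the line. The ratio becomes polylogarithmic if $(1+\varepsilon)k$ clusters are allowed, or if the points move on the line without crossing. We also give a randomized polynomial-time algorithm with expected ratio $12(k+1)^2$, whatever $n$ and $T$.

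## 1 Introduction

Groups found in an evolving network are only informative if they persist. Fernandes, Oshiro and Schabanel [12] expressed this by adding a switching cost to the sum-of-diameters objective. They solved the resulting problem exactly on the line, in polynomial time when both $k$ and $T$ are bounded. They ended by raising the question of approximation, and reported indications that strong lower bounds might hold.

For a single snapshot, a constant ratio is achievable [8]. In the dynamic setting, progress came from replacing the bound $k$ by an opening cost. Eisenstat, Mathieu and Schabanel [11] obtained an $O(\log nT)$-approximation for the sum of client-facility distances, and singled out the sum of diameters as a direction for further work. An, Norouzi-Fard and Svensson [2] reached a constant ratio for the metric version with hourly opening costs. Blanchard and Schabanel [4] obtained an $O(\log n)$-approximation for the sum of radii. None of these algorithms keeps the number of clusters within $k$.

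Models that do impose this bound charge for moving the centers [10], or keep the same centers throughout [7]. In the latter model, no finite ratio is achievable for $T\ge3$ unless P = NP. To our knowledge, no nontrivial approximation was known for the problem of [12].

**Our results.** We first show that the problem on the line is at least as hard to approximate as Minimum Union (Theorem 1). Our main result is the converse, in every metric and up to polylogarithmic factors (Theorem 7). Thus neither the geometry nor the switching cost creates any further polynomial obstacle.

With the algorithm of Chlamtáč, Dinitz and Makarychev [9], this gives the ratio $k^{1/4+\varepsilon}\,\mathrm{polylog}(nT)$, whose exponent is optimal under their conjecture. The same method gives ratio $O(\log^5(nT)/\varepsilon)$ with $(1+\varepsilon)k$ clusters, and $O(\log^5(nT))$ with $k$ clusters for non-crossing trajectories on the line. Finally, a different, randomized algorithm has expected ratio $12(k+1)^2$ (Theorem 11). This is a constant for each fixed $k$, over an unbounded horizon.

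Lower bounds of a similar kind are known for other objectives: from Densest Subgraph for stochastic $k$-center [3], and from Minimum Union for an online learning problem also called dynamic $k$-clustering [13]. Our main contribution is the matching upper bound. Its outer loop is the classical greedy covering scheme [18]. The difficulty is to merge time-varying clusters repeatedly without letting their instability compound.

## 2 Dynamic k-clustering problem

### 2.1 Definition

A *dynamic setting* consists of pseudometrics $d_1,\dots,d_T$ on $[n]$, where $d_t(i,j)$ is the distance between points $i$ and $j$ at time $t$. We are also given an integer $k<n$ and a switching cost $c>0$. A *dynamic $k$-clustering* $\lambda$ is a sequence of labelings $\lambda_t:[n]\to[k]$.

- Its *span* is $\sum_t\sum_\ell \operatorname{diam}_t(\lambda_t^{-1}(\ell))$, where the empty set has diameter zero.
- Its *instability* is the number of pairs $(j,t)$ with $t<T$ and $\lambda_t(j)\ne\lambda_{t+1}(j)$.
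- Its *cost* is its span plus $c$ times its instability.

We write OPT for the minimum cost, and set $L=1+\lceil\log_2(nT)\rceil$.

In *Minimum Union*, we are given $m$ sets, not necessarily distinct, and an integer $p\le m$. We must choose $p$ of the sets so as to minimize the size of their union. We use two results of [9], valid for every fixed $\varepsilon>0$.

- Minimum Union has a polynomial-time $O(m^{1/4+\varepsilon})$-approximation [9, Theorem 1.6].
- Under the *hypergraph Dense versus Random conjecture* [9, Conjecture 1.5], it has no polynomial-time $O(m^{1/4-\varepsilon})$-approximation, even when the size of the sets is bounded by a constant depending on $\varepsilon$.

### 2.2 Examples

*The crowd and its guide.* A natural way to reduce the number of clusters is to replace each cluster by a representative and then to cluster the representatives. Suppose that a large crowd is represented by its guide, the only member who keeps changing cluster in the optimum. Imitating the guide multiplies the instability by the size of the crowd. A random member would be a better choice, but in a crowd with steady turnover nobody stays throughout. Section 3 deals with this obstacle.

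*The clubs.* Each of $m$ people belongs to some clubs. Every day one club meets, and its members leave the common room. If switching is expensive and $k<m$, some people must share a cluster forever, and we would like them to belong to few clubs altogether. This is essentially Minimum Union.

**Theorem 1.** *Let $\beta$ be nondecreasing in each argument. Suppose that dynamic $k$-clustering has a polynomial-time $\beta(k,n,T)$-approximation for points on the line with positions in $\{0,1\}$. Then Minimum Union with $m$ sets over $u$ elements has a polynomial-time $2\beta(m,m,2mu)$-approximation.*

*Proof.* Let the sets be $Z_1,\dots,Z_m\subseteq[u]$, and let opt be the optimal size of the union. We may assume $p\ge2$. Choose $N=2^b$ with $m<N\le2m$, and distinct nonzero vectors $z_1,\dots,z_m\in\mathbb F_2^b$.

Create one point per set, and one time step per pair $(a,y)\in[u]\times\mathbb F_2^b$. At time $(a,y)$, point $i$ is at position $\langle z_i,y\rangle\in\{0,1\}$ if $a\in Z_i$, and at position $0$ otherwise. Set $k=m-p+1$ and $c=T+1$.

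Consider a fixed cluster $C$ with $|C|\ge2$. If no set of $C$ contains $a$, then $C$ has diameter zero at all times $(a,\cdot)$. Otherwise, take $i\in C$ with $a\in Z_i$ and another point $j\in C$. Their positions differ at exactly $N/2$ of these times, because $z_i$ and $z_i+z_j$ are nonzero. Hence
$$\frac N2\Big|\bigcup_{i\in C}Z_i\Big|\le\sum_t\operatorname{diam}_t(C)\le N\Big|\bigcup_{i\in C}Z_i\Big|.$$
Grouping the $p$ optimal sets and leaving the others alone shows that $\mathrm{OPT}\le N\cdot\mathrm{opt}$.

Now take a $\beta$-approximate clustering. If some point changes cluster, replace the solution by a single cluster, which costs at most $T<c$. We may thus assume that the clusters are fixed. There are at most $m-p+1$ of them, so those of size at least two contain at least $p$ points in total. By the lower bound above, the union of the corresponding sets has size at most $2\beta\cdot\mathrm{opt}$. ∎

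**Corollary 2.** *Consider points moving between two positions on the line, with $T=O(n^2)$.*

1. *Under the hypergraph Dense versus Random conjecture, there is no polynomial-time $O(n^{1/4-\varepsilon})$-approximation for any $\varepsilon>0$. In particular, there is none with ratio $k^{1/4-\varepsilon}\,\mathrm{polylog}(nT)$.*
2. *Under the Exponential Time Hypothesis, there is a constant $b$ such that there is no polynomial-time $n^{1/(\log\log n)^b}$-approximation.*

*Proof.* For sets of bounded size we may assume $u=O(m)$, so the reduction has $n=m$ and $T=O(n^2)$. This proves the first claim.

For the second, Manurangsi [15] shows under the hypothesis that Densest $s$-Subgraph on $N$ vertices has no polynomial-time $N^{1/(\log\log N)^{b_0}}$-approximation, for some constant $b_0$. Suppose that the optimum has $p$ edges; we may try all values of $p$. An $\alpha$-approximation for Minimum Union, applied to the $m\le N^2$ edges, finds $p$ edges on at most $\alpha s$ vertices. Deleting vertices of minimum degree until $s$ remain keeps at least $p/(2\alpha^2)$ edges. Any $b>b_0$ therefore works. ∎

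## 3 Approximation algorithms for every metric

Fix a target $k'\ge k$ for the number of clusters. We will use $k'=k$ and $k'=\lfloor(1+\varepsilon)k\rfloor$.

### 3.1 Layouts and merges

Take a balanced binary tree with leaves $1,\dots,T$ in this order. The intervals corresponding to its nodes are called *windows*. Two windows are nested or disjoint. Each time lies in at most $L$ windows, and each pair $\{t,t+1\}$ in at most $L-1$.

A *piece* is a pair $(j,J)$ of a point and a window. A *block* $B$ has a window $I(B)$ and a set of pieces whose windows are contained in $I(B)$. The pieces with window exactly $I(B)$ are *long*, and the others are *short*. The points of the long pieces form the *core* of $B$. We require the core to be nonempty, and denote its size by $w(B)$.

A *layout* is a set of blocks in which every pair $(j,t)$ is covered by exactly one piece of exactly one block. For $t\in I(B)$, let $B_t$ be the set of points that $B$ covers at time $t$. These sets partition $[n]$; let $K_t$ be their number. Let $X$ be the number of pieces minus $n$. The *value* of the layout is
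$$V=\sum_B\sum_{t\in I(B)}\operatorname{diam}_t(B_t)+cX.$$

**Fact 3.** *A layout with $K_t\le k'$ for all $t$ yields a dynamic $k'$-clustering of cost at most $V$.*

*Proof.* The windows of the blocks form an interval graph with no clique larger than $k'$. Color it with $k'$ colors and use the colors as labels. A point can change label only between two of its pieces. ∎

**Splitting.** Let $I'$ and $I''$ be the children of $I(B)$. To *split* $B$, replace each long piece $(j,I(B))$ by $(j,I')$ and $(j,I'')$, and distribute all the pieces into two blocks with windows $I'$ and $I''$. This adds $w(B)$ pieces and does not change the partition at any time. Both new cores contain the old one.

To *isolate* a window $I\subseteq I(B)$, split repeatedly along the tree path from $I(B)$ to $I$, until a block with window $I$ appears. Let $\pi(B,I)$ be the number of pieces added. For any $t\in I$, the core of each block split along the way is contained in $B_t$. Hence
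$$\pi(B,I(B))=0\qquad\text{and}\qquad \pi(B,I)\le L\,|B_t|\quad\text{for every }t\in I. \tag{1}$$

Call $B$ *balanced* if it has at most $6L^2w(B)$ short pieces. In that case $|B_t|\le7L^2w(B)$ for all $t\in I(B)$. To *rebalance* a layout, split unbalanced blocks until none remains. This is possible, since the window of a block with a short piece is not a leaf.

**Lemma 4.** *Rebalancing multiplies $V$ by at most $1+\frac1{3L}$.*

*Proof.* When an unbalanced block is split, pay for the new pieces by charging $1/(6L^2)$ to each of its short pieces. Splitting creates only long pieces, and never turns a long piece into a short one. So only the initial short pieces are charged, each at most $L$ times. A short piece belongs to a point that has at least two pieces, so there are at most $2X$ of them. Thus $X$ grows by at most $2XL/(6L^2)$, and the diameters do not change. ∎

**Merging.** Each block $B$ will have a *representative* $r(B)$ in its core, inherited by both halves when $B$ is split.

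A *merge* $(I,H,G)$ consists of a window $I$, a *host* block $H$, and a nonempty set $G$ of other blocks, the *guests*. The windows of the host and of the guests must all contain $I$. To perform the merge, isolate $I$ in every guest, and transfer to $H$ all the pieces of the resulting blocks with window $I$. These blocks disappear. The host keeps its window and its representative. The merge lowers $K_t$ by $|G|$ for $t\in I$, and leaves the other $K_t$ unchanged.

Define the *radius*, *price* and *weight* of the merge by
$$\rho=\sum_{t\in I}\max_{B\in G}d_t(r(H),r(B)),\qquad \pi=\sum_{B\in G}\pi(B,I),\qquad \gamma=\rho+c\pi .$$
At a time $t\in I$, the diameter of the merged set is at most the sum of the old diameters plus the largest distance between two of the representatives. So the merge increases $V$ by at most $2\gamma$.

A time $t$ is *overloaded* if $K_t>k'$. Its *excess* $e_t$ is $K_t-k$ if it is overloaded, and $0$ otherwise. Let $\Phi=\sum_te_t$. A merge decreases $\Phi$ by at least its *gain*
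$$g=\sum_{t\in I}\min(|G|,e_t).$$
If $\Phi>0$, some merge has positive gain: take two blocks at an overloaded time $t$, with $I=\{t\}$.

### 3.2 The algorithm

Start with $n$ blocks, each made of a single piece $(j,[T])$, so that $V=0$. While $\Phi>0$, execute the following *round*.

1. Rebalance the layout. Let $K_t^0$, $e_t^0$ and $\Phi^0$ be the current values of $K_t$, $e_t$ and $\Phi$.
2. For $\xi\in[0,1)$, choose as $r(B)$ the $(\lfloor\xi w(B)\rfloor+1)$-th point of the core of each block $B$. This gives at most $n^2$ distinct choices of representatives.
3. For each choice, make a separate *run* from the rebalanced layout: repeatedly perform the merge supplied by Lemma 6 below, until $\Phi\le\frac34\Phi^0$.
4. Keep the run whose merges have the smallest total weight.

When $\Phi=0$, output the clustering of Fact 3.

For the analysis, fix any dynamic $k$-clustering $\lambda^*$, with span $D^*$ and instability $M^*$. Let $\sigma(j,J)$ count the times $t$ with $\{t,t+1\}\subseteq J$ and $\lambda^*_t(j)\ne\lambda^*_{t+1}(j)$.

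For uniform $\xi$, each $r(B)$ is uniform in the core of $B$. The expectation of $w(B)\,\sigma(r(B),I(B))$ is then the sum of $\sigma(j,I(B))$ over this core. The pieces of a point have disjoint windows, so some choice in Step 2 satisfies
$$\sum_Bw(B)\,\sigma(r(B),I(B))\le M^*. \tag{2}$$
We call the corresponding run *good*.

**Lemma 5.** *At any moment of a good run at which $\Phi>\frac34\Phi^0$, there is a family of merges of the current layout with*
$$\sum\rho\le LD^*,\qquad\sum\pi\le7L^4M^*,\qquad\sum g\ge\Phi^0/2 .$$

The merges of the family are alternatives for the next step. They need not be compatible with each other.

*Proof.* Each current block $B$ comes from a block $o(B)$ of the rebalanced layout, by splitting and by acting as a host. We have $r(B)=r(o(B))$ and $I(B)\subseteq I(o(B))$. Blocks with the same origin have disjoint windows.

Say that $B$ is *intact* at time $t\in I(B)$ if $B_t=o(B)_t$. Splitting preserves this property. A merge can destroy it only for the host, and only at times when it lowers $K_t$. So at most $K_t^0-K_t$ blocks are not intact at time $t$, and at least $2K_t-K_t^0$ are intact.

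A *segment* is a pair $(B,J)$, where $J$ is a maximal window inside $I(B)$ with $\sigma(r(B),J)=0$. The segments of $B$ partition $I(B)$. The *label* of $(B,J)$ is the label of $r(B)$ in $\lambda^*$ during $J$. The segment is *usable* if $B$ is intact at some time of $J$.

*The family.* For a label $\ell$ and a window $J$, let $U(\ell,J)$ be the set of blocks $B$ such that $(B,J)$ is a usable segment with label $\ell$. For each nonempty $U(\ell,J)$, proceed as follows.

- If some usable segment $(H,J')$ with label $\ell$ has $J'\supsetneq J$, form the merge $(J,H,U(\ell,J))$. Here $H\notin U(\ell,J)$, since the segments of $H$ are disjoint.
- Otherwise, choose one block of $U(\ell,J)$ as the host and the others as guests. Form no merge if there are no others.

*Radii.* In the merge formed for $(\ell,J)$, all the representatives belong to cluster $\ell$ of $\lambda^*$ throughout $J$. Each time lies in at most $L$ windows, so $\sum\rho\le LD^*$.

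*Prices.* Each usable segment serves as a guest at most once. Since $o(B)$ is balanced, applying (1) at a time when $B$ is intact shows that a usable segment $(B,J)$ satisfies
$$\pi(B,J)\le7L^3w(o(B)).$$
Put $s=\sigma(r(B),I(B))$. If $s=0$, then $B$ has a single segment, of price zero. Otherwise, at most $(L-1)s$ windows $J\subseteq I(B)$ have $\sigma(r(B),J)>0$. They are the internal nodes of a binary tree whose leaves are the segments of $B$. So $B$ has at most $(L-1)s+1\le Ls$ segments. In both cases, its usable segments have total price at most $7L^4w(o(B))\,s$.

The values of $s$ for the blocks with a given origin $o$ add up to at most $\sigma(r(o),I(o))$. By (2), $\sum\pi\le7L^4M^*$.

*Gains.* Fix a time $t$. The usable segments with a given label that contain $t$ have nested windows, and all but one of them serve as guests. At least $2K_t-K_t^0$ usable segments contain $t$, and there are at most $k$ labels. So the merges whose windows contain $t$ have at least $2K_t-K_t^0-k$ guests in total.

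If $t$ is overloaded, it was overloaded at the start of the round, and this bound equals $2e_t-e_t^0\le e_t$. Time $t$ then contributes at least $2e_t-e_t^0$ to $\sum g$. The same holds trivially if $e_t=0$. Hence $\sum g\ge2\Phi-\Phi^0\ge\Phi^0/2$. ∎

### 3.3 Finding a cheap merge

We consider two cases, each with its own pair of parameters $(a,b)$.

- **Case A:** $k'=k$, and we may call a Minimum Union algorithm whose ratio is $\alpha\ge1$ on instances with at most $2k$ sets and $T^2$ elements. Set $(a,b)=(4\alpha,2)$.
- **Case B:** $k'=\lfloor(1+\varepsilon)k\rfloor$ with $0<\varepsilon\le1$. Set $(a,b)=(2/\varepsilon,2/\varepsilon)$.

**Lemma 6.** *If $\Phi>0$, one can find in polynomial time, with polynomially many calls in Case A, a merge of positive gain such that*
$$\frac\gamma g\le\frac{a\rho^*+bc\pi^*}{g^*}$$
*for every merge with radius $\rho^*$, price $\pi^*$ and gain $g^*>0$.*

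*Proof.* We try every window $I$ that contains an overloaded time, and every host $H$ with $I\subseteq I(H)$. For each pair we produce candidate sets of guests, and we return the best candidate overall. Let $\mathcal A$ be the set of the other blocks whose windows contain $I$, and let $m=|\mathcal A|$. It suffices to compete with a given nonempty set $G^*\subseteq\mathcal A$.

*Large excess.* Suppose that, for some $0<\delta\le1$, every overloaded $t\in I$ has $e_t\ge\delta m$. If $I$ contains $N$ overloaded times, then
$$\delta N|G|\le g(G)\le N|G|\qquad\text{for all }G\subseteq\mathcal A.$$
So a nonempty set minimizing $\gamma(G)/|G|$ minimizes $\gamma/g$ up to a factor $1/\delta$. Since $\gamma$ is a weighted coverage function of $G$, such a set is found by a parametric minimum cut computation [14].

In Case B, an overloaded time has $K_t>(1+\varepsilon)k$. Then $e_t\ge\varepsilon K_t/(1+\varepsilon)\ge\varepsilon m/2$, and $\delta=\varepsilon/2$ works. In Case A with $m\ge2k$, we have $e_t\ge m-k\ge m/2$, and $\delta=1/2$ works.

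*Case A with $m<2k$.* Let $q=\lceil|G^*|/2\rceil$, and let $G'$ consist of the $q$ blocks of $G^*$ with the lowest prices. Put
$$P=\max_{B\in G'}\pi(B,I),\qquad\Delta=\max_{B\in G'}\rho(\{B\}).$$
There are at most $m^3$ possible triples $(q,P,\Delta)$, and we try them all. At least $q$ blocks of $G^*$ have price at least $P$, so $qP\le\pi^*$. Also, $\Delta\le\rho(G')\le\rho^*$.

Let $\mathcal A'$ be the set of blocks $B\in\mathcal A$ with $\pi(B,I)\le P$ and $\rho(\{B\})\le\Delta$. It contains $G'$. If $\Delta=0$, choose any $q$ of its blocks. Otherwise, associate with each $B\in\mathcal A'$ the set
$$Z_B=\Big\{(t,s): t\in I,\ 1\le s\le\big\lceil |I|\,d_t(r(H),r(B))/\Delta\big\rceil\Big\}\subseteq I\times[\,|I|\,].$$
For every nonempty $G\subseteq\mathcal A'$,
$$\rho(G)\le\frac\Delta{|I|}\Big|\bigcup_{B\in G}Z_B\Big|\le\rho(G)+\Delta .$$
Choose $q$ blocks by calling the Minimum Union algorithm on these sets.

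The chosen blocks have radius at most $\alpha(\rho(G')+\Delta)\le2\alpha\rho^*$ and price at most $qP\le\pi^*$. Their gain is at least $g^*/2$, since $q\ge|G^*|/2$. ∎

**Theorem 7.** *Consider any dynamic setting and any dynamic $k$-clustering of it, with span $D^*$ and instability $M^*$. The following can be computed without knowing this clustering.*

1. *Suppose that a Minimum Union algorithm has ratio $\alpha$ on instances with at most $2k$ sets and $T^2$ elements. With polynomially many calls to it, one computes in polynomial time a dynamic $k$-clustering of cost $O(\alpha L^2D^*+L^5cM^*)$.*
2. *For $0<\varepsilon\le1$, one computes in deterministic polynomial time a dynamic $\lfloor(1+\varepsilon)k\rfloor$-clustering of cost $O\big((L^2D^*+L^5cM^*)/\varepsilon\big)$.*

*Proof.* Let $\Gamma=aLD^*+7bL^4cM^*$. At each step of a good run, Lemma 5 and averaging give a merge of positive gain with $(a\rho+bc\pi)/g\le2\Gamma/\Phi^0$. By Lemma 6, the merge actually performed has $\gamma\le2\Gamma g/\Phi^0$.

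The gains of a run add up to at most $\Phi^0$. So a good run has total weight at most $2\Gamma$, and so does the run that is kept. With Lemma 4, each round transforms $V$ into at most
$$\Big(1+\frac1{3L}\Big)V+4\Gamma .$$
The integer $\Phi$ starts below $nT$ and is at least halved every three rounds, so there are at most $3L$ rounds. Since $(1+\frac1{3L})^{3L}<3$, the final value is at most $36L\Gamma$. Fact 3 gives both cost bounds.

A layout has at most $nT$ pieces, and a run has at most $nT$ merges, so the running time is polynomial. ∎

The reduction is deterministic. If the Minimum Union algorithm is randomized, we repeat each call so that all calls succeed with high probability.

### 3.4 Consequences

**Corollary 8.** *Using at most $k$ clusters, one can achieve:*

1. *ratio $O(k^{1/4+\varepsilon}L^2+L^5)$ in polynomial time, for every fixed $\varepsilon>0$ and in every metric;*
2. *ratio $O(L^5)$ in time $4^k$ times a polynomial, in every metric;*
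3. *ratio $O(L^5)$ in polynomial time, for non-crossing trajectories on the line.*

*Proof.* For the first claim, use the algorithm of [9]. For the second, solve each call by enumeration.

For the third, the representatives keep the same left-to-right order at all times. The radius of a set of guests then depends only on its two extreme representatives, and does not increase when they move inwards. In Lemma 6, some $q$ consecutive blocks of $\mathcal A'$ therefore have minimum radius among all sets of $q$ blocks of $\mathcal A'$. We find them directly instead of making a call. ∎

Theorem 7 also applies to the *Minimum Mosaic* problem of genetics [17]. One is given $n$ strings of length $T$, and seeks $k$ founder strings from which they can be copied, position by position, with the fewest switches between founders. This problem is NP-hard when $k$ is part of the input [5].

**Corollary 9.** *Minimum Mosaic has a polynomial-time $O(\log^5(nT))$-approximation, with $k$ part of the input and no extra founder.*

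*Proof.* Let $c=1$. Let $d_t(i,j)=W$ if strings $i$ and $j$ differ at position $t$, and $d_t(i,j)=0$ otherwise. Mosaics correspond to clusterings of span zero, with switches counted by the instability. We may assume that a mosaic exists, that is, that no position has more than $k$ distinct letters. Compare with an optimal mosaic: then $D^*=0$, and Theorem 7 gives cost $O(L^5M^*)$ independently of $W$. Since $M^*\le nT$, a polynomially large $W$ forces the output to have span zero. ∎

## 4 A constant ratio for fixed k

We now remove the dependence on $n$ and $T$, at the price of a larger power of $k$. We round a linear relaxation similar to those of [11, 4], with the bound $k$ imposed at every time.

### 4.1 The relaxation

The variable $x_{ij}^t\ge0$ is the fraction of point $j$ assigned to center $i\in[n]$ at time $t$. The constraints are
$$\sum_ix_{ij}^t=1\quad\text{for all }j,t,\qquad\qquad\sum_i\max_jx_{ij}^t\le k\quad\text{for all }t.$$
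Let $\mu$ be the product of the counting and Lebesgue measures on $[n]\times[0,1)$, and put $A_j^t=\{(i,\theta):\theta<x_{ij}^t\}$. The constraints say that $\mu(A_j^t)=1$ and $\mu(\bigcup_jA_j^t)\le k$.

For $\omega=(i,\theta)$, let $h_t(\omega)=\max\{d_t(i,j):\omega\in A_j^t\}$, with $\max\emptyset=0$. We minimize $D(x)+\frac c3M(x)$, where
$$D(x)=\sum_t\int h_t\,d\mu,\qquad M(x)=\sum_{j}\sum_{t<T}\mu(A_j^t\setminus A_j^{t+1}).$$
This is a linear program of polynomial size. Indeed, $M(x)$ is the sum of the terms $\max(0,x_{ij}^t-x_{ij}^{t+1})$, and
$$\int h_t\,d\mu=\sum_i\int_0^\infty\max\{x_{ij}^t:d_t(i,j)>s\}\,ds$$
is a nonnegative combination of polynomially many maxima of variables.

The optimum is at most OPT. To see this, take a dynamic $k$-clustering. As in the usual relaxation of $k$-means [16], set $x_{ij}^t=1/|C|$ when $i$ and $j$ lie in the same cluster $C$ at time $t$, and $x_{ij}^t=0$ otherwise. This solution is feasible, and $D(x)$ is at most the span.

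A point that changes label contributes at most $1$ to $M(x)$. If $C$ and $C'$ are consecutive clusters with the same label, the points of $C\cap C'$ together contribute
$$|C\cap C'|\Big(1-\frac{|C\cap C'|}{\max(|C|,|C'|)}\Big)\le|C\triangle C'|.$$
Each change of label appears in two such symmetric differences. So $M(x)$ is at most three times the instability.

### 4.2 Stable rounding

Let $\eta=1/(2k+2)$. Call a family of sets $(A_j)$ *admissible* if each has measure at least $1-\eta$ and their union has measure at most $k$.

We label an admissible family with a variant of the random pivot method [1]. The use of a fixed random order to obtain stability is inspired by [6]. Give the points independent uniform priorities in $[0,1]$, and start with $U=\emptyset$. While some point is unlabeled, perform the next step $\ell=1,2,\dots$ as follows.

1. Let the *pivot* $v_\ell$ be the unlabeled point of smallest priority. Set $F_\ell=A_{v_\ell}\setminus U$, and add $F_\ell$ to $U$.
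2. Give each unlabeled point $j$ with $\mu(A_j\setminus U)\le k/(k+1)$ the label $\ell'\le\ell$ that maximizes $\mu(A_j\cap F_{\ell'})$. Break ties by smallest index.

The sets $F_\ell$ are disjoint and have measure greater than $k/(k+1)$, so there are at most $k$ steps. When $j$ is labeled, $\mu(A_j\cap U)\ge1-\eta-k/(k+1)=\eta$. Therefore
$$\mu(A_j\cap F_\ell)\ge\eta/k\qquad\text{whenever }j\text{ has label }\ell. \tag{3}$$

**Lemma 10.** *Removing one point $j$ from an admissible family changes the labels of at most $k$ other points in expectation.*

*Proof.* Consider the execution without $j$. Its pivots have increasing priorities $\tau_1<\tau_2<\cdots$; put $\tau_0=0$. Let $N_\ell$ be the number of unlabeled points just before step $\ell$.

If the priority of $j$ lies between $\tau_{\ell-1}$ and $\tau_\ell$, the first $\ell-1$ steps have the same effect on the other points with or without $j$. So at most $N_\ell$ of their labels change. If the priority of $j$ exceeds those of all the pivots, none changes.

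Condition on the first $\ell-1$ pivots and their priorities. This determines the $N_\ell$ unlabeled points, whose priorities are then independent and uniform in $(\tau_{\ell-1},1]$. The priority of $j$ is independent of theirs, so it falls between $\tau_{\ell-1}$ and $\tau_\ell$ with probability at most $1/(N_\ell+1)$. Each of the at most $k$ steps thus contributes less than $1$ to the expectation. ∎

**Theorem 11.** *In every metric, a randomized algorithm running in time polynomial in the input size computes a dynamic $k$-clustering of expected cost at most $12(k+1)^2\,\mathrm{OPT}$.*

*Proof.* Let $x$ be an optimal solution of the relaxation. We begin with the preprocessing of [11], with threshold $1-\eta$ in place of $1/2$. For each point $j$, cut $[T]$ from left to right into maximal intervals $J$ such that $\bigcap_{t\in J}A_j^t$ has measure at least $1-\eta$. For $t\in J$, let $\tilde A_j^t$ be this intersection.

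If $J$ is not the last interval of $j$, then $\sum_{t\in J}\mu(A_j^t\setminus A_j^{t+1})>\eta$ by maximality. So there are at most $M(x)/\eta$ cuts in total.

At each time $t$, label the admissible family $(\tilde A_j^t)_j$ by the procedure above, always with the same priorities. Only their order matters, so a random permutation suffices.

*Span.* Let $j$ have label $\ell$ at time $t$. Every $\omega\in\tilde A_j^t\cap F_\ell$ belongs to both $A_j^t$ and $A_{v_\ell}^t$, so $d_t(j,v_\ell)\le2h_t(\omega)$. Averaging over this set and using (3) gives
$$d_t(j,v_\ell)\le\frac{2k}\eta\int_{F_\ell}h_t\,d\mu .$$
The diameter of cluster $\ell$ is at most twice this bound. Since the $F_\ell$ are disjoint, the span is at most $8k(k+1)D(x)$.

*Instability.* Suppose that $q$ points have a cut between $t$ and $t+1$. Remove them one at a time from the family at time $t$, then reinsert them one at a time with their new sets. Every intermediate family is a subfamily of the one at time $t$ or of the one at time $t+1$, so it is admissible. By Lemma 10, at most $q+2kq$ labels change in expectation. The expected instability is therefore at most $(2k+1)(2k+2)M(x)$.

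The expected cost is at most $12(k+1)^2\big(D(x)+\frac c3M(x)\big)\le12(k+1)^2\,\mathrm{OPT}$. ∎

## 5 Conclusion

Up to polylogarithmic factors, dynamic $k$-clustering in an arbitrary metric, dynamic $k$-clustering on two positions of the line, and Minimum Union are equally hard to approximate. Under the hypergraph Dense versus Random conjecture, this confirms the strong inapproximability suspected in [12] and fixes its exponent at $1/4$. The conjecture enters only through Minimum Union, and any improved bound for that problem transfers in either direction. The obstacle comes from the exact bound on the number of clusters, since a small fraction of extra clusters removes it.

We have not optimized the logarithmic factors. We do not know whether a ratio $O(k^{1/4+\varepsilon})$ is achievable with no dependence on $n$ and $T$; our bound in that regime is $O(k^2)$.

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 55(5), 2008.

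[2] H.-C. An, A. Norouzi-Fard, and O. Svensson. Dynamic facility location via exponential clocks. In *SODA*, 2015.

[3] B. Anthony, V. Goyal, A. Gupta, and V. Nagarajan. A plant location guide for the unsure: approximation algorithms for min-max location problems. *Math. Oper. Res.*, 35(1), 2010.

[4] E. Blanchard and N. Schabanel. Dynamic sum-radii clustering. In *WALCOM*, 2017. hal-01424769.

[5] G. Blin, R. Rizzi, F. Sikora, and S. Vialette. Minimum mosaic inference of a set of recombinants. In *CATS*, 2011.

[6] K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. In *PODC*, 2016.

[7] D. Chakrabarty, J. Conroy, and A. Sarkar. Clustering in varying metrics. arXiv:2510.07860, 2025.

[8] M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. In *STOC*, 2001.

[9] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*, 2017. Numbering as in arXiv:1611.07866.

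[10] S. Deng, J. Li, and Y. Rabani. Approximation algorithms for clustering with dynamic points. In *ESA*, 2020. arXiv:2006.14403.

[11] D. Eisenstat, C. Mathieu, and N. Schabanel. Facility location in evolving metrics. In *ICALP*, 2014. arXiv:1403.6758.

[12] C. G. Fernandes, M. T. I. Oshiro, and N. Schabanel. Dynamic clustering of evolving networks: some results on the line. In *AlgoTel*, 2013.

[13] D. Fotakis, G. Piliouras, and S. Skoulakis. Efficient online learning for dynamic k-clustering. In *ICML*, 2021. arXiv:2106.04336.

[14] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18(1), 1989.

[15] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *STOC*, 2017.

[16] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1), 2007.

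[17] E. Ukkonen. Finding founder sequences from a set of recombinants. In *WABI*, 2002.

[18] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.
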